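# On the Complexity of Secure State-Reconstruction in Interconnected Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure state-reconstruction is known to be tractable for a $2s$-sparse observable linear system under $s$ sensor attacks when every eigenvalue has geometric multiplicity one. This spectral property can be destroyed by interconnecting identical systems. We ask whether tractability is destroyed with it, and answer the question for rational, noise-free data. Suppose the subsystems have bounded geometric multiplicity and can be arranged in a binary hierarchy whose clusters each exchange boundedly many signals with the rest of the plant. Then the sparse observability index can be computed in polynomial time, and so can the state under $2s$-sparse observability, however large the multiplicities of the interconnection are. Reconstruction extends to unknown inputs and actuator attacks under the corresponding redundancy condition. For subsystems with bounded multiplicity and boundedly many ports, we obtain a dichotomy over minor-closed classes of network graphs. Either the class has bounded treewidth and both problems are polynomial, or checking sparse observability is coNP-complete and reconstruction is as hard as for arbitrary plants.

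## 1. INTRODUCTION

The Secure State-Reconstruction (SSR) problem asks for the state of a linear system when an adversary controls up to $s$ of its sensors. The state is always determined by the measurements exactly when the system is $2s$-sparse observable [2, 3]. Mao, Mitra, Sundaram and Tabuada [1] proved that SSR is NP-hard in general and that checking sparse observability is coNP-complete. They also found a tractable class. When all geometric multiplicities equal one, $2s$-sparse observability implies that each eigenvalue is observed by $2s+1$ individual sensors, and majority voting recovers the state. Zhang, Xia and Liu [4] showed that the sparse observability index is computable in polynomial time whenever the geometric multiplicities are bounded.

Large plants, however, are often assembled from many copies of a few components, and repetition creates multiplicity. A star with $\ell$ identical leaves has eigenvalues of multiplicity at least $\ell-1$, even when each leaf is scalar. Such a plant lies outside these classes although each of its parts lies inside them. This leads to the question of this paper:

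> *Which interconnections of tractable systems are tractable?*

Network structure has been used before in static power-system models, to compute security indices by minimum cuts [5] and to design measurement systems by branch decompositions [6]. For codes and matroids over a fixed finite field, dynamic programming on a decomposition of bounded width is a general tool [7]. That method tabulates the values of the signals crossing a cut, which is impossible for real signals. Indeed, we will see that minimizing the number of attacked sensors, with no observability assumption, is NP-hard already on a path of scalar subsystems.

Let $g$ be the largest geometric multiplicity within a subsystem. Let $w$ be the *width* of the interconnection, which counts the signals crossing the cuts of a best hierarchy (Definition 1). Put $\kappa=\max\{2w,w+g\}$, and let $L$ be the input length. Our contributions, for rational and noise-free data, are as follows.

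1. If the sparse observability index is $d-1$, each eigenvalue is observed by $\lfloor d/\kappa\rfloor$ disjoint groups of sensors. The factor $\kappa$ is optimal to within a factor of two.
2. The index can be computed in deterministic time $L^{O(\kappa)}$, and so can the state under $2s$-sparse observability.
3. Under $2s$-sparse observability, a randomized algorithm finds the state in expected time $4^gL^{O(w+1)}$. On planar networks of $M$ subsystems with at most $q$ ports each, it takes expected time $2^{O(g+q\sqrt M)}L^{O(1)}$.
4. Deterministic reconstruction in time $L^{O(\kappa)}$ extends to any number of unknown inputs and attackable actuators, with $w$, $g$ and the redundancy condition adapted to include the inputs.
5. Planar networks of scalar subsystems are as hard as arbitrary plants. This gives the dichotomy stated in the abstract. Under the Exponential Time Hypothesis (ETH), the exponent for computing the index must be linear in both $w$ and $g$.

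The reason behind the positive results is that a narrow network cannot have a large eigenspace that is seen by few sensors. If it did, we could cut an eigenvector along the hierarchy and obtain an eigenvector seen by fewer sensors than sparse observability allows. Related counting arguments bound the dimension of codes with small trellises [8] or geometrically local checks [9]. We apply the idea to every subspace of every eigenspace, allowing subsystems of arbitrary size. The passage from a packing of bases to a short search follows Karger's approach to minimum cuts [10]. The randomized algorithm is random sample consensus [11], run on each component of the modal decomposition of [1].

Sections 2 and 3 fix notation and state the problems. Section 4 proves the structural result, and Section 5 derives the algorithms. Section 6 treats unknown inputs, Section 7 contains the lower bounds, and Section 8 concludes.

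## 2. PRELIMINARIES AND NOTATIONS

Running times count bit operations. We write $X_\lambda=\ker(A-\lambda I)\subseteq\mathbb C^n$. Rational polynomials can be factored in polynomial time [13]. Linear algebra over $\mathbb Q(\lambda)$, for an eigenvalue $\lambda$ of a rational input matrix, also takes polynomial time. Ranks are unchanged when $\lambda$ is replaced by an algebraic conjugate. Our algorithms therefore treat one root of each irreducible factor of the characteristic polynomial.

We use the following published results.

- **Matroid intersection** [14]. For two matroids on a set $\Omega$ with rank functions $r_1,r_2$, the largest common independent set has size $\min_{U\subseteq\Omega}\big(r_1(\Omega\setminus U)+r_2(U)\big)$. It can be found with polynomially many independence tests.
- **Planar layers** [15, 16]. In a planar graph, any $\theta$ consecutive breadth-first layers induce a subgraph of treewidth at most $3\theta-1$.
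- **Excluded planar minors** [17]. The graphs that exclude a fixed planar graph as a minor have bounded treewidth.
- **$k$-SUM** [18]. Under ETH, no algorithm decides in time $\ell^{o(k)}$ whether $k$ of $\ell$ given integers, of $O(k\log\ell)$ bits each, sum to zero.

## 3. PROBLEM FORMULATION

### 3.1. System Model

We consider
$$x(k+1)=Ax(k),\qquad y_i(k)=C_ix(k)+e_i(k),\qquad i=1,\dots,N,$$
with $x(k)\in\mathbb R^n$. Sensors may be vector-valued, and $C$ is the matrix of all $p$ sensor rows. The signal $e_i$ is arbitrary for $i$ in an unknown set $\mathcal E$ of attacked sensors, and is zero otherwise.

Let $\mathcal O_i$ stack $C_i,C_iA,\dots,C_iA^{n-1}$, and let $Y_i$ stack $y_i(0),\dots,y_i(n-1)$. The subspace $\ker\mathcal O_i$ is $A$-invariant.

The *redundancy* $d$ is the least number of sensors with $\mathcal O_ix\ne0$, over all $x\neq0$. Thus the sparse observability index is $d-1$, and $2s$-sparse observability means $d>2s$.

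For $W\subseteq X_\lambda$, let $\operatorname{supp}W$ be the set of sensors $i$ such that $C_i$ does not vanish on $W$. Every nonzero invariant subspace contains a complex eigenvector, so
$$d=\min\{|\operatorname{supp}x| : x\text{ is an eigenvector of }A\}.$$
A set of sensors *observes* $\lambda$ if their matrices $C_i$ have no common nonzero kernel vector in $X_\lambda$.

**Problem 1** (Index).
**Input:** Rational matrices $A,C_1,\dots,C_N$.
**Question:** Find $d$.

**Problem 2** (SSR under sparse observability).
**Input:** Rational $A$, $C_i$, $Y_i$ and an integer $s$, with the promise that $d>2s$ and $|\mathcal E|\le s$.
**Question:** Find $x(0)$.

### 3.2. Interconnections

Partition the state coordinates and the sensors among $M$ subsystems. This partitions the rows and the columns of
$$P=\begin{bmatrix}A\\ C\end{bmatrix}.$$
For a set $S$ of subsystems, put
$$c(S)=\operatorname{rank}P_{S,S^c}+\operatorname{rank}P_{S^c,S}.$$
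This is the number of scalar signals entering or leaving $S$. It includes the signals needed by sensors that read the states of other subsystems.

**Definition 1.** A *hierarchy* is a rooted binary tree whose leaves are the subsystems. Its *clusters* are the sets of leaves below its nodes. The *width* $w$ is the minimum, over hierarchies, of the largest value of $c$ on a cluster.

The *number of ports* is $q=\max_vc(\{v\})$, so $q\le w$. The *local multiplicity* $g$ is the largest geometric multiplicity of an eigenvalue of a diagonal block $A_{vv}$. We set
$$\kappa=\max\{2w,\;w+g\}.$$
The *network graph* $G$ joins distinct $u$ and $v$ when $P_{uv}$ or $P_{vu}$ is nonzero.

No bound is placed on the dimension of a subsystem or on its number of sensors. Dense networks can also have small width: if $P$ is block diagonal plus a matrix of rank $k$, as in mean-field coupling, then $w\le2k$. For sparse networks we have the following standard type of estimate.

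**Lemma 1.** *If $G$ has treewidth $\tau$, then $w\le q(\tau+1)$.*

*Proof.* Root a tree decomposition of width $\tau$. Duplicate bags until the tree is binary and each subsystem $v$ can be assigned its own leaf, whose bag contains $v$. The sets $S$ of subsystems assigned below the nodes form a hierarchy, once empty and repeated sets are discarded.

Let $uv$ be an edge with $u\in S$ and $v\notin S$. Some bag contains both ends. Hence one end occurs both inside and outside the subtree defining $S$, and so lies in the bag at its top. Every nonzero block of $P_{S,S^c}$ or $P_{S^c,S}$ is therefore in the block row or block column of a member of that bag. It follows that $c(S)$ is at most the sum of $c(\{v\})$ over the bag. ∎

**Example 1.** Take $\ell>w\ge1$ scalar leaves and one hub with state $r\in\mathbb R^w$:
$$x_j(k+1)=x_j(k),\qquad r(k+1)=\Lambda r(k)+Vx(k).$$
Here $\Lambda=\operatorname{diag}(2,\dots,w+1)$ and $V$ is a $w\times\ell$ matrix of rank $w$. Each leaf is read by $t$ sensors, and the vector $r$ is read by $(w+1)t$ sensors. This network has width $w$ and $g=1$.

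The eigenvalue $1$ has geometric multiplicity $\ell$, with eigenvectors $(x,(I-\Lambda)^{-1}Vx)$. No single sensor observes it. Every eigenvector with $r\ne0$ is seen by all hub sensors. Hence $d=t\sigma$, where $\sigma\le w+1$ is the least number of linearly dependent columns of $V$.

## 4. SPARSE OBSERVABILITY IN A NETWORK

All of our algorithms rest on the next lemma.

**Lemma 2.** *Let $\delta\geq1$ be an integer such that $|\operatorname{supp}x|\ge\delta$ for all nonzero $x\in X_\lambda$. Let $W\subseteq X_\lambda$ be a subspace and $R=\operatorname{supp}W$. Call a subsystem* heavy *if it owns at least $\delta$ sensors of $R$. Then:*

*(a) the sensors of any one subsystem have joint rank at most $g+q$ on $X_\lambda$;*

*(b) $\dim W\le\kappa|R|/\delta$;*

*(c) if no subsystem is heavy, then $\dim W\le2w|R|/\delta$;*

*(d) if no subsystem is heavy and $G$ is planar, then $\dim W\le15q\sqrt{M|R|/\delta}$.*

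*Proof.* Let $\Pi_S$ be the projection that keeps the coordinates owned by $S$. Say that $S$ *decouples* $x$ if
$$P\,\Pi_Sx=\Pi_SPx.\tag{1}$$
This is equivalent to $P_{S,S^c}x_{S^c}=0$ and $P_{S^c,S}x_S=0$, so it amounts to at most $c(S)$ linear equations on $x$.

If $S$ decouples $x\in X_\lambda$, then (1) gives $\Pi_Sx\in X_\lambda$ and $C\Pi_Sx=\Pi_SCx$. Consequently,
$$x\in W,\quad S\text{ decouples }x,\quad S\text{ owns fewer than }\delta\text{ sensors of }R\quad\Longrightarrow\quad \Pi_Sx=0.\tag{2}$$

*Part (a).* At most $q$ equations make $\{v\}$ decouple $x\in X_\lambda$. They imply $(A_{vv}-\lambda I)x_v=0$, so at most $g$ further equations force $x_v=0$. All sensors of $v$ then vanish on $x$.

*Parts (b) and (c).* Take a hierarchy of width $w$. Working from the leaves upward, we mark some clusters and assign each cluster a load smaller than $\delta$.

- A heavy leaf is marked and has load $0$.
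- The load of any other leaf is the number of sensors of $R$ that it owns.
- Let a cluster have children with loads $a\ge b$. If $a+b<\delta$, its load is $a+b$. Otherwise we mark the child with load $a$, and the load of the cluster is $b$.

The *piece* of a marked cluster, or of the root, is what remains after removing all marked clusters strictly inside it. The pieces partition the subsystems, and they are of three kinds. A heavy singleton owns at least $\delta$ sensors of $R$. The piece of a cluster marked by the third rule owns at least $\delta/2$ and fewer than $\delta$ of them. The piece of an unmarked root owns fewer than $\delta$.

Require that every marked cluster decouple $x\in W$, and that $x_v=0$ for every heavy $v$. This takes at most $w+g$ equations for each heavy subsystem and at most $w$ for each other marked cluster. Charge these equations to the sensors of $R$ in the corresponding piece. The total is at most
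$$\max\{w+g,\,2w\}\,|R|/\delta,$$
and it is at most $2w|R|/\delta$ if nothing is heavy.

Equation (1) is linear in $\Pi_S$ and always holds at the root. The projection onto a piece is the projection onto its cluster minus those onto the maximal marked clusters inside it. Hence every piece decouples $x$. By (2), $x$ vanishes on every piece that is not a heavy singleton, and on the others it vanishes by construction. The equations thus force $x=0$, so their number is at least $\dim W$.

*Part (d).* If $R$ is empty, then $W=0$. Otherwise put $\theta=\lceil\sqrt{M\delta/|R|}\,\rceil$.

Form breadth-first layers in each component of $G$. Delete the edges between layers $j$ and $j+1$ for all $j$ in one residue class modulo $\theta$. Since $G$ has at most $3M$ edges, the best class deletes at most $3M/\theta$ of them. The remaining graph has treewidth at most $3\theta-1$.

Let $P'$ be $P$ with the blocks of the deleted edges set to zero. This does not increase the number of ports, so $P'$ has width at most $3q\theta$ by Lemma 1.

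For each deleted edge $uv$, impose $P_{uv}x_v=0$ and $P_{vu}x_u=0$. This takes at most $q$ equations per edge. Now $(P-P')\Pi_Sx=0$ for every $S$, so a set decouples $x$ for $P$ exactly when it does so for $P'$. Repeating the marking argument on a best hierarchy for $P'$ gives
$$\dim W\le \frac{3qM}{\theta}+\frac{6q\theta|R|}{\delta}\le 9q\sqrt{\frac{M|R|}{\delta}}+\frac{6q|R|}{\delta}.$$
As no subsystem is heavy, $|R|/\delta\le M$, and the claim follows. ∎

A *$\lambda$-basis* is a set of rows of $C$ whose restrictions form a basis of the dual space of $X_\lambda$. Let $\rho_\lambda$ be the largest number of disjoint $\lambda$-bases that together use at most one row of each sensor.

**Theorem 1.** *For every eigenvalue $\lambda$ we have $\rho_\lambda\ge\lfloor d/\kappa\rfloor$. In particular, $\lambda$ is observed by $\lfloor d/\kappa\rfloor$ disjoint groups of sensors. A family of $\rho_\lambda$ such bases can be found in polynomial time.*

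*Proof.* Fix $\rho\ge1$ and let $\gamma=\dim X_\lambda$. Let $\Omega$ consist of the pairs (row of $C$, color in $\{1,\dots,\rho\}$). In the first matroid, a set is independent if it uses each sensor at most once. In the second, it is independent if the rows of each color are linearly independent on $X_\lambda$. The required families are exactly the common independent sets of size $\rho\gamma$. Trying $\rho=1,\dots,N$ gives the algorithm.

Now suppose $\rho\le d/\kappa$, and let $U\subseteq\Omega$. Let $Z$ be the set of sensors having a pair outside $U$. Let $W\subseteq X_\lambda$ be the common kernel of the sensors outside $Z$. Then
$$r_1(\Omega\setminus U)=|Z|,\qquad r_2(U)\ge\rho(\gamma-\dim W).$$
Since $\operatorname{supp}W\subseteq Z$, Lemma 2(b) with $\delta=d$ gives $|Z|\ge\rho\dim W$. The two ranks therefore sum to at least $\rho\gamma$, and matroid intersection applies. ∎

For a single subsystem with $g=1$, we have $\kappa=1$ and each group is one sensor. This is the equivalence between sparse and eigenvalue observability proved in [1].

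**Remark 1.** The factor $\kappa\le2\max\{w,g\}$ is optimal to within a factor of two. In Example 1, let $V$ be a Vandermonde matrix, so that $d=(w+1)t$. A group observing the eigenvalue $1$ needs at least $\ell-w$ of the $\ell t$ leaf sensors. For large $\ell$ there are thus at most $d/(w+1)$ disjoint groups. Likewise, for $A=I_g$ with scalar sensors in general position, there are at most $(d+g-1)/g$.

## 5. INTERCONNECTIONS SOLVABLE IN POLYNOMIAL TIME

The algorithms of this section receive only the inputs of Problems 1 and 2. They are not given the subsystems, the hierarchy or $d$. Their time bounds therefore hold as soon as the plant has a suitable partition in *some* system of coordinates.

### 5.1. From a Group of Sensors to a Substate

For an irreducible factor $f$ of the characteristic polynomial, let $V_f=\ker f(A)^n\subseteq\mathbb Q^n$. Let $\pi_f$ be the projection onto $V_f$ along the other such spaces. It is a polynomial in $A$, and $x(0)=\sum_f\pi_fx(0)$. The following lemma is the decomposition of [1] in the form that we need.

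**Lemma 3.** *Assume the promise of Problem 2, and let $\lambda$ be a root of $f$. There is a polynomial-time test that takes a set $\mathcal J$ of sensors and either fails or returns $\pi_fx(0)$. It does not fail if $\mathcal J$ avoids $\mathcal E$ and observes $\lambda$.*

*Proof.* Choose $a_i$ with $\mathcal O_ia_i=Y_i$, taking $a_i=0$ if there is no solution. Consider the equations
$$\mathcal O_i\xi=\mathcal O_i\pi_fa_i,\qquad \xi\in V_f.\tag{3}$$
For $i\notin\mathcal E$, the vector $a_i-x(0)$ lies in the invariant subspace $\ker\mathcal O_i$. Hence $\pi_fx(0)$ satisfies (3) for these $i$.

The test computes a solution of (3) for $i\in\mathcal J$, if one exists. It accepts this solution if it satisfies (3) for all but at most $s$ sensors. An accepted $\xi$ has $\mathcal O_i(\xi-\pi_fx(0))=0$ for all but at most $2s$ sensors, so $\xi=\pi_fx(0)$.

If $\mathcal J$ observes $\lambda$, it also observes the conjugates of $\lambda$. The invariant subspace $V_f\cap\bigcap_{i\in\mathcal J}\ker\mathcal O_i$ is then zero, since its complexification contains no eigenvector. If moreover $\mathcal J$ avoids $\mathcal E$, the only solution is $\pi_fx(0)$, and it is accepted. ∎

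### 5.2. Deterministic Algorithms

**Lemma 4.** *Suppose $d\ge1$. Given $\lambda$ and an integer $t\ge0$, one can list, with polynomial time per entry, at most $N(p+1)^{2h}$ sets of rows, where $h\le2\kappa t/d$ is an integer. For every set $T$ of at most $t$ sensors, some listed set contains no row of $T$ and has the same kernel on $X_\lambda$ as all sensors outside $T$ together.*

*Proof.* If $\rho_\lambda=0$, let $h=t$. For each $T$, list the rows of the sensors outside $T$.

Otherwise let $h=\lfloor t/\rho_\lambda\rfloor$. List all sets obtained from one of the bases of Theorem 1 by removing at most $h$ rows and adding at most $h$ rows. Some basis has at most $h$ rows belonging to $T$. After removing them, the kernel has dimension at most $h$. At most $h$ rows from outside $T$ then reduce it to the required kernel.

It remains to bound $h$. If $d<\kappa$, then $h\le t\le\kappa t/d$. If $d\ge\kappa$, then $\rho_\lambda\ge\lfloor d/\kappa\rfloor\ge d/(2\kappa)$. ∎

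**Theorem 2.** *Problem 1 can be solved in deterministic time $L^{4\kappa+O(1)}$, and Problem 2 in deterministic time $L^{2\lfloor2\kappa s/d\rfloor+O(1)}\le L^{2\kappa+O(1)}$.*

*Proof.* For Problem 1, first test observability, which decides whether $d=0$. Then, for $t=1,2,\dots$, compute the lists of Lemma 4 for all eigenvalues. Stop when some listed set has a nonzero kernel $W\subseteq X_\lambda$ with $|\operatorname{supp}W|\le t$.

This cannot happen for $t<d$. It happens for $t=d$, as we see by taking $T$ to be the support of an eigenvector seen by exactly $d$ sensors. Throughout the search, $h\le2\kappa$.

For Problem 2, compute the list with $t=s$ for a root $\lambda$ of each factor $f$. Apply Lemma 3 to the sensors that occur in each listed set. The sensors outside $\mathcal E$ observe $\lambda$ because $d>s$, so at least one test succeeds. Adding the substates gives $x(0)$. ∎

By Lemma 1, both problems are polynomial when $g$, $q$ and the treewidth of $G$ are bounded. This covers all tree and ring networks of subsystems with unit geometric multiplicity and boundedly many ports.

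### 5.3. A Randomized Algorithm

Randomization removes $g$ from the exponent of $L$. For each factor $f$, with root $\lambda$, repeat the following trial until it succeeds:

1. Order the sensors uniformly at random.
2. Take the shortest initial segment that observes $\lambda$.
3. Apply the test of Lemma 3 to this segment.

**Theorem 3.** *This algorithm solves Problem 2 without error. For each $f$, the expected number of trials is at most*
$$\big(4^gM^2(6n)^{2w}\big)^{s/(d-s)}\le 4^gM^2(6n)^{2w}.$$
*If $G$ is planar, it is also at most $4^{g+q}M^2\exp(30q\sqrt M)$.*

*Proof.* Correctness follows from Lemma 3. Put $\delta=d-s$, so that $\delta>s$. The unattacked sensors alone satisfy the hypothesis of Lemma 2 with this $\delta$. Deleting the attacked sensors does not increase $w$, $q$ or $g$, and it preserves planarity. Supports and heaviness below refer to unattacked sensors only.

Generate the order by giving the sensors independent exponential clocks of rate one. Let $W(t)\subseteq X_\lambda$ be the common kernel of the unattacked sensors whose clocks have rung by time $t$. Let $T$ be the first time at which $W(t)=0$. The trial succeeds if no attacked clock rings before $T$. By independence and Jensen's inequality, it succeeds with probability at least
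$$\mathbb E\exp(-sT)\ge\exp(-s\,\mathbb ET).\tag{4}$$
We bound $\mathbb ET$ in two stages. The clocks in $\operatorname{supp}W(t)$ have not yet rung, and each of them lowers $\dim W(t)$ if it rings next.

*First stage.* Let $T_v$ be the first time at which $v$ is not heavy for $W(t)$. Since supports only shrink, $v$ is never heavy afterwards.

Before $T_v$, the clocks of $v$ in $\operatorname{supp}W(t)$ ring at total rate at least $\delta$. Each such ring lowers the joint rank of the unattacked sensors of $v$ on $W(t)$. By Lemma 2(a), this can happen at most $g+q$ times. Thus $T_v$ is stochastically dominated by a sum of $g+q$ independent exponential variables of rate $\delta$, and $\mathbb E\exp(\delta T_v/2)\le2^{g+q}$. Summing over $v$ and applying Jensen's inequality gives
$$\delta\,\mathbb E\max_vT_v\le2\ln(2^{g+q}M).$$

*Second stage.* After time $\max_vT_v$, no subsystem is heavy. If $w=0$, Lemma 2(c) shows that $W(t)=0$ already. Otherwise, while $\dim W(t)=k$, the dimension drops at rate at least $\delta k/(2w)$. The expected remaining time is therefore at most
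$$\sum_{k=1}^n\frac{2w}{\delta k}\le\frac{2w}{\delta}\ln(3n).$$
As $q\le w$, we obtain $\exp(\delta\,\mathbb ET)\le4^gM^2(6n)^{2w}$. With (4), this proves the first bound.

For planar $G$, put $b=15q\sqrt M$. If $q=0$, the second stage is again empty. Otherwise Lemma 2(d) shows that its rate is at least $\delta\max\{1,k^2/b^2\}$. Its expected length is at most
$$\frac1\delta\int_0^\infty\min\{1,b^2/u^2\}\,du=\frac{2b}{\delta}.$$
Since $s<\delta$, (4) gives the second bound. ∎

Reconstruction thus takes expected polynomial time at bounded width even when $g=O(\log L)$.

## 6. UNKNOWN INPUTS AND ACTUATOR ATTACKS

We now allow unknown inputs $u(k)\in\mathbb R^m$, as in [12]:
$$x(k+1)=Ax(k)+Bu(k),\qquad y_i(k)=C_ix(k)+D_iu(k)+e_i(k).$$
An attackable actuator is modeled by an unknown input, its deviation from the command, together with a fictitious sensor that reads this input and always reports zero. The budget $s$ then counts attacked sensors and actuators together.

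Write $z=(x,u)$, $F=[A\ \ B]$, $\Gamma=[I\ \ 0]$ and $H_i=[C_i\ \ D_i]$. Assign each input to a subsystem. We adapt the parameters as follows.

- The width $w$ is computed from the matrix that stacks $F$ and the $H_i$.
- The local multiplicity is $g=\max_{v,\,\lambda\in\mathbb C}\dim\ker[A_{vv}-\lambda I\ \ B_{vv}]$. It is at most the largest sum of a subsystem's geometric multiplicity and its number of inputs.
- The redundancy $d$ is the least number of sensors with an output that is not identically zero, over all nonzero attack-free trajectories $z(\cdot)$.

**Theorem 4.** *With these definitions, suppose $d>2s$ and $|\mathcal E|\le s$. Given rational system matrices and rational measurements $y(0),\dots,y(2n-1)$, the state $x(0)$ can be found in deterministic time $L^{4\kappa+O(1)}$.*

*Proof.* Redefine $X_\lambda=\ker(F-\lambda\Gamma)$, and define supports using the $H_i$. A nonzero $z\in X_\lambda$ gives the trajectory $\lambda^kz$. Taking its real or imaginary part shows that $|\operatorname{supp}z|\ge d$.

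The same bound holds for the space $X_\zeta$ over the field $\mathbb Q(\zeta)$ of rational functions. To see this, evaluate at a rational point where $z$ is defined and nonzero. The local kernels over $\mathbb Q(\zeta)$ have dimension at most $g$, and $\Gamma$ commutes with the projections $\Pi_S$. The proofs of Lemma 2(b), Theorem 1 and Lemma 4 therefore apply unchanged to all these spaces. The required ranks over $\mathbb Q(\zeta)$ are computable in polynomial time by evaluation.

*Step 1: choosing rows.* We may assume $m\geq1$. The space $X_\zeta$ has dimension $m$. Compute its list with $t=s$. Keep the sets with zero kernel, and shrink each to a basis $I$ of $m$ rows. At least one such $I$ avoids $\mathcal E$. We perform the next two steps for every $I$.

*Step 2: eliminating the inputs.* If $I$ avoids $\mathcal E$, then
$$\hat\Gamma z(k+1)=\hat Fz(k)-\begin{bmatrix}0\\y_I(k)\end{bmatrix},\qquad
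\hat\Gamma=\begin{bmatrix}\Gamma\\0\end{bmatrix},\quad \hat F=\begin{bmatrix}F\\H_I\end{bmatrix}.$$
Since $I$ is a basis, $\det(\hat F-\zeta\hat\Gamma)$ is a nonzero polynomial of degree at most $n$. Choose $\mu\in\{0,\dots,n\}$ that is not a root, and set $K=(\hat F-\mu\hat\Gamma)^{-1}\hat\Gamma$. The equation becomes
$$Kz(k+1)=(\mathrm{Id}+\mu K)z(k)+\varphi(k),$$
where $\varphi(k)$ is a known linear function of $y_I(k)$.

As $K$ has rank $n$, the whole space is the direct sum of $U=\operatorname{Im}K^{n+1}$ and $U'=\ker K^{n+1}$, with $\dim U\le n$. On $U$ the matrix $K$ is invertible, and the equation runs forward with matrix $\bar A=(K|_U)^{-1}+\mu\,\mathrm{Id}$. On $U'$ it runs backward with the matrix $(\mathrm{Id}+\mu K)^{-1}K$, whose $(n+1)$st power is zero. The $U'$-component of $z(k)$ is therefore determined by $y_I(k),\dots,y_I(k+n)$. Hence
$$z(k)=\bar A^k\xi+b(k),\qquad 0\le k<n,\tag{5}$$
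with $\xi\in U$ unknown and $b(k)$ computable from the data.

The signals $y_i(k)-H_ib(k)$ define an SSR instance for the autonomous plant $(\bar A,H_i|_U)$. If $\bar A\eta=\lambda\eta$, then $\hat F\eta=\lambda\hat\Gamma\eta$, so $\eta\in X_\lambda$. Thus this plant has redundancy at least $d$, and subspaces $W$ of its eigenspaces satisfy $\dim W\le\kappa|\operatorname{supp}W|/d$.

These are the only facts used in the time bound for Problem 2 in Theorem 2. That algorithm therefore examines at most $N(p+1)^{2\kappa}$ sets per eigenvalue for every $I$. It returns the true $\xi$ when $I$ avoids $\mathcal E$.

*Step 3: verification.* If a vector $\xi$ is returned, form the sequence (5). Accept it if it obeys the state equation and matches all but at most $s$ sensors at times $0,\dots,n-1$. The true trajectory is accepted.

The difference between any accepted sequence and the true one has zero output, for $n$ steps, on a set $\mathcal J$ of at least $N-2s$ sensors. Define $\mathcal V_0=\mathbb R^n$ and
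$$\mathcal V_{j+1}=\{x:\ \exists u,\ Ax+Bu\in\mathcal V_j,\ C_ix+D_iu=0\ \text{for all } i\in\mathcal J\}.$$
The difference of the initial states lies in $\mathcal V_n$. These subspaces decrease and stabilize by $j=n$, so from any state in $\mathcal V_n$ the outputs in $\mathcal J$ can be held at zero forever. Since $d>2s$, we get $\mathcal V_n=0$. Every accepted sequence thus has the correct $x(0)$.

Multiplying the sizes of the two lists gives the time bound. ∎

## 7. INTERCONNECTIONS THAT REMAIN HARD

### 7.1. The Role of Sparse Observability

**Proposition 1.** *Without the promise of Problem 2, finding a state that disagrees with the fewest sensors is NP-hard, even when $G$ is a path, the subsystems are scalar and $w\le2$.*

*Proof.* Take a Subset Sum instance with positive integers $a_1,\dots,a_\ell$ and target $b$. Use constant states $x_0,\dots,x_\ell$. For $j\ge1$, give subsystem $j$ two sensors that read $x_j-x_{j-1}$ and report $0$ and $a_j$. Add sensors on $x_0$ and $x_\ell$ that report $0$ and $b$. The hierarchy of initial segments has width at most $2$.

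Every state disagrees with at least $\ell$ sensors. Some state disagrees with exactly $\ell$ if and only if a subset of the $a_j$ sums to $b$. ∎

### 7.2. The Exponent

**Proposition 2.** *Under ETH, Problem 1 cannot be solved in time $L^{o(w)}$ when $g=1$, nor in time $L^{o(g)}$ when $w=0$.*

*Proof.* Take a $k$-SUM instance $a_1,\dots,a_\ell$ with $2\le k<\ell$. We may assume the integers are distinct. Indeed, put $Q=k\ell+1$ and solve the instances with integers $k(Qa_j+j)-t$, for $t=0,\dots,k\ell$. One of them has a solution exactly when the original instance does.

We use a Vandermonde construction of the kind familiar from linear degeneracy problems [19]. Let $V$ have the columns $(1,a_j,\dots,a_j^{k-2},a_j^k)^T$. Any $k-1$ columns are independent. The determinant of $k$ columns is a nonzero Vandermonde determinant times the sum of the corresponding $a_j$. If $V$ has rank less than $k$, the instance is solved at once, so assume it has rank $k$.

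In Example 1 with this $V$ and $t=1$, we have $w=k$ and $g=1$, and $d=k$ exactly when the instance has a solution. For the single subsystem $A=I_k$, $C=V^T$, we have $w=0$ and $g=k$, and $d\le\ell-k$ exactly when it has a solution. ∎

Together with Theorem 3, this shows that, under ETH, the dependence on $g$ is worse for computing the index than for randomized reconstruction.

### 7.3. A Dichotomy for Network Topologies

Call a network *elementary* if its subsystems are scalar and each sensor reads the state of its own subsystem. Such a network has $g=1$ and $q\le2$.

**Theorem 5.** *Let $\mathcal G$ be a minor-closed class of graphs.*

*(a) If $\mathcal G$ omits some planar graph, then, for all fixed bounds on $g$ and $q$, Problems 1 and 2 are solvable in polynomial time on networks with $G\in\mathcal G$.*

*(b) If $\mathcal G$ contains all planar graphs, then checking sparse observability is coNP-complete already for elementary networks with $G\in\mathcal G$. Problem 2 for these networks is polynomial-time equivalent to Problem 2 for arbitrary plants.*

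*Proof.* Part (a) follows from [17], Lemma 1 and Theorem 2. We prove part (b) in three steps.

*Step 1: reduction to $A=I$ and scalar sensors.* For checking sparse observability, this case is coNP-hard by [1], where membership in coNP is also shown.

For Problem 2, let $b$ be the largest number of rows of any $\mathcal O_i$, and put $\ell=(2s+1)b$. Replace sensor $i$ by $\ell$ static scalar sensors. The $j$th has the row $(1,j,j^2,\dots)\mathcal O_i$ and reports $(1,j,j^2,\dots)Y_i$.

If $\mathcal O_ix\ne0$, at least $\ell-b+1$ of these rows are nonzero on $x$. The new redundancy is thus at least
$$(2s+1)(\ell-b+1)>2s\ell.$$
The true state disagrees with at most $s\ell$ new sensors, so the promise holds with budget $s\ell$. From now on, $A=I$ and there are $N$ scalar sensors.

*Step 2: planar equations.* Introduce variables $\eta_i$ and equations $\eta_i=C_ix$. Draw the bipartite incidence graph of variables and equations with polynomially many crossings, each involving two edges.

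Consider an edge that has crossings, and put a new variable on each of its segments. Add an equation identifying the first segment variable with the original variable. Use the last segment variable in its place in the original equation.

At a crossing, let the four segment variables be $\alpha,\beta,\alpha',\beta'$ in cyclic order. Place a new variable $\omega$ at the center, and put the equations
$$\omega=\alpha+\beta,\qquad \omega=\alpha'+\beta,\qquad\omega=\alpha+\beta'$$
in three of the four quadrants. They can be drawn without crossings. They force $\alpha'=\alpha$ and $\beta'=\beta$, and they determine $\omega$.

We obtain a system $\Phi z=0$ with a planar incidence graph. Its solutions correspond linearly and bijectively to the vectors $x$, and satisfy $\eta=Cx$.

*Step 3: the plant.* Use one scalar subsystem for each variable and each equation, with dynamics
$$z(k+1)=z(k),\qquad r(k+1)=\Phi z(k).$$
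Put one sensor on each $\eta_i$, reporting the datum of the original sensor $i$. Put $N+1$ sensors on each $r_j$, all reporting zero. This network is elementary, and its graph is the planar incidence graph.

A state with $r\neq0$ or $\Phi z\ne0$ produces a nonzero output on at least $N+1$ sensors. Every other state corresponds to a vector $x$, and produces $Cx$ on the first $N$ sensors and zero on the rest. The redundancy is therefore unchanged. The promise of Problem 2 is preserved, and its solution contains the original solution as a subvector. ∎

## 8. CONCLUSION

Unit geometric multiplicity does not survive interconnection, but the tractability that it provides survives every interconnection of bounded width. Sparse observability then forces each eigenvalue to be observed by many disjoint groups of sensors. This yields polynomial algorithms for the index and, under $2s$-sparse observability, for the state. For subsystems with bounded multiplicity and boundedly many ports, bounded treewidth is exactly the condition on a minor-closed class that makes the index computable in polynomial time, unless P = NP.

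Our lower bounds have two limitations. Proposition 2 concerns the index, and we do not prove a matching bound for reconstruction. Also, Theorem 5 does not prove the conjecture of [1] that SSR remains intractable in the absence of eigenvalue observability. It shows that, in the form of Problem 2, the conjecture is equivalent to its restriction to planar elementary networks. The analogous decoding problem for binary codes was recently shown to be NP-hard under randomized reductions [20]. Measurement noise is not treated here.
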